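# RETAINED CONTRIBUTION OVER LONG EDIT SEQUENCES WITH LOW-ORDER INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edit accepted by a self-improving agent must coexist with many later edits, but the robustness theorem for Lookahead-Guided Recursive Self-Improvement (LRSI) covers only one. We extend it to $T$ adaptively chosen edits, each compared with a common probe law. We assume that their effect on the retained contribution is independent of installation order and has interactions of order at most $d$, also when edits repeat. The case $T=d=1$ is the original theorem. The tail level $\beta$ does not shrink with the horizon. Beyond a penalty for average excess mass, adaptivity costs only $O_d(\sqrt{\log(1/\beta)/T}+1/T)$, and this order is optimal for fixed $d\ge2$, $\beta\le1/2$, and $T\ge\log(1/\beta)$. For fixed $d$ and $\beta$, exact contrasts built from $K$ probe edits estimate the required score at the optimal rate $K^{-1/2}$. The same argument estimates dense constraint satisfaction optima of fixed arity and alphabet to additive error $\gamma$ from $O(\gamma^{-2})$ sampled variables. The best earlier bound known to us is $O(\gamma^{-4})$.

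## 1 INTRODUCTION

A self-improving agent repeatedly edits its own prompts, tools, and control rules. LRSI (Anonymous, 2026) judges a candidate edit by its *retained contribution* $r\in[-1,1]$: the utility of a later agent with the candidate enabled, minus its utility with the candidate disabled. Its main theorem compares the law $P$ of a lookahead edit with the law $Q$ of the edit actually installed:

$$\mathbb E_Q[r]\ge\max\{-1,\ R_{\beta,P}-2\varepsilon_\beta\},\qquad \varepsilon_\beta=\sup_A\{Q(A)-P(A)/\beta\}.\tag{1}$$

Here $R_{\beta,P}$ is the lower-tail conditional value-at-risk (CVaR) of $r$ at level $\beta$.

This guarantee ends after one further edit. Applying it to a whole trajectory replaces $\beta$ by $\beta^T$, a tail that independent rollouts almost never visit. Dynamic programming gives the exact worst case, but involves a lookahead tree of depth $T$. The LRSI paper leaves longer trajectories, and the choice of lookahead depth in view of edit interactions, to future work.

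We show that limited interaction order removes the dependence on the horizon. It suffices to find the least favorable single reweighting of $P$ and draw every later edit independently from it. A selector that adapts to the entire history can do only slightly more harm.

The paper makes three contributions, in the interaction model of Section 4.1:

- **A guarantee for whole trajectories.** Theorem 1 contains (1) and holds for every horizon at the same level $\beta$, both in expectation and with high probability.
- **A certificate from finitely many probes.** Theorem 2 estimates the score within $O(K^{-1/2})$ for fixed $d$ and $\beta$. Its proof also improves the rate $K^{-1/4}$ for sampling dense constraint satisfaction problems (Corollary 1).
- **Lower bounds.** For fixed $d\ge2$ and $\beta\le1/2$, the adaptivity loss has optimal order in both $T$ and $\beta$. The rate in $K$ is also optimal, and the guarantee fails if interactions are unrestricted (Section 5).

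## 2 RELATED WORK

**Shift under repeated selection.** Anonymous (2026) proves sharp one-step quantile and finite-pool bounds. Wang et al. (2026) bound the effect of a shifted update law by its $\chi^2$ divergence. Adaptive composition (Dong et al., 2022) and blockwise best-of-$n$ bounds (Beirami et al., 2025) control entire trajectories through divergences that accumulate with length. Nested risk measures (Ruszczyński, 2010) describe the adaptive worst case exactly. We approximate that value by a problem whose size does not grow with $T$.

**Replacing dependence by independence.** Haghtalab et al. (2021) embed adaptive sequences with bounded conditional densities in larger independent samples. Our comparison with conditional laws follows the idea of tangent-sequence decoupling (de la Peña & Giné, 1999), with an additive error. It also resembles finite de Finetti theorems (Diaconis & Freedman, 1980; Brandão & Harrow, 2013). Here each mixture component must obey the density cap, which empirical measures generally violate. We control the error with the entropy argument of Russo & Zou (2016) and Xu & Raginsky (2017).

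**Sampling dense optimization problems.** Alon et al. (2003) estimate dense constraint satisfaction optima from $O(\gamma^{-4}\log(1/\gamma))$ variables. Rudelson & Vershynin (2007) remove the logarithm for binary constraints. Mathieu & Schudy (2008) obtain $O(\gamma^{-4})$ through a martingale analysis of a greedy algorithm. The related cut-norm sampling lemma has rate $K^{-1/4}$ (Borgs et al., 2008). We obtain $K^{-1/2}$ by treating the sample optimizer as an adaptive sequence and then restoring feasibility with the contraction argument of Maurer (2016).

## 3 PRELIMINARY STUDY

**Can the one-step theorem be applied to whole trajectories?** Give each edit the value $-1$ with probability $1/4$ and $+1$ otherwise, and let $r$ be the average of $T$ values. Suppose every conditional edit law is at most $2P$. Then $\mathbb E r\ge0$.

The trajectory law is at most $2^TP^{\otimes T}$, so (1) applies without penalty at level $2^{-T}$. When $4$ divides $T$, the standard binomial estimate gives $P^{\otimes T}(r=-1/2)\ge3^{-T/2}/(T+1)$. This exceeds $2^{-T}$ for large $T$, so the resulting lower bound is at most $-1/2$.

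**Can single-edit probes suffice?** Let $C$ be a class of edits with $P(C)=\beta$. Start from contribution $1/2$, and subtract $\frac32\binom T2^{-1}$ for each installed pair from $C$. Every single-edit probe reports $1/2$. Drawing all $T$ edits from $P(\cdot\mid C)\le P/\beta$ gives $-1$.

> **Design principle.** A long-horizon score should evaluate edits jointly while placing the density cap on each edit separately.

## 4 METHOD

**Overview.** We express the final contribution as an average over groups of $d$ later edits. The population score minimizes this average over reweightings of $P$. The empirical score minimizes it over subsets of the probes.

### 4.1 MODELING INTERACTIONS AMONG LATER EDITS

Fix a candidate edit, a horizon $T$, a level $\beta\in(0,1]$, and a probe law $P$ on a standard Borel space $\Omega$ of edits. For $0\le t\le T$, let the measurable function $r(\delta_1,\dots,\delta_t)\in[-1,1]$ be the candidate's retained contribution after those edits. Write $[n]=\{1,\dots,n\}$ and $\delta_S=(\delta_i)_{i\in S}$. The interaction of a group is

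$$I(\delta_S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,r(\delta_A).$$

For a single edit, this is the interaction measured by LRSI.

**Assumption 1 (Interaction order $d$).** *We have $1\le d\le T$. On all tuples, including those with repeated edits, $r$ is symmetric and $I(\delta_S)=0$ whenever $|S|>d$.*

The assumption is automatic when $T=d=1$. Define a kernel and its U-statistic by

$$f(x_1,\dots,x_d)=\sum_{S\subseteq[d]}\frac{\binom T{|S|}}{\binom d{|S|}}I(x_S),\qquad U_n(x_1,\dots,x_n)=\binom nd^{-1}\sum_{\substack{S\subseteq[n]\\|S|=d}}f(x_S).\tag{2}$$

Thus $f$ is determined by contrasts with at most $d$ later edits. Appendix A.1 shows that $r=U_T$ on $\Omega^T$ and that

$$\|f\|_\infty\le b_d:=\frac1{d!}\sum_{j=1}^d\binom dj j^d\le(2e)^d.\tag{3}$$

In particular, $b_1=1$ and $b_2=3$. Below, $b>0$ is any bound on $\|f\|_\infty$, and $b=b_d$ is always allowed.

Replacing one of the $T$ edits changes $r$ by at most $2db/T$. At long horizons, the model therefore describes the accumulation of many weak interactions.

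### 4.2 SCORING THE JOINT LOWER TAIL

The *joint tail score* is

$$R=\inf_{Q\le P/\beta}\mathbb E_{Q^{\otimes T}}[r]=\inf_{Q\le P/\beta}\mathbb E_{Q^{\otimes d}}[f],\tag{4}$$

where $Q$ ranges over probability laws. For $T=1$, this is the risk-envelope formula for $R_{\beta,P}$.

Draw independent probes $X_1,\dots,X_K\sim P$, with $m=\beta K$ an integer and $m\ge d$. The empirical score is

$$\widehat R=\min_{S\subseteq[K],\ |S|=m}U_m(X_S).\tag{5}$$

For $T=d=1$, it averages the $\beta K$ smallest contributions, as LRSI does.

### 4.3 ROBUST CONTRIBUTION OVER A TRAJECTORY

Let $\delta_1,\dots,\delta_T$ be adapted to a filtration $(\mathcal F_t)$, and let $Q_t$ be the law of $\delta_t$ given $\mathcal F_{t-1}$. The selection rule is arbitrary. Define

$$\varepsilon_t=\sup_A\{Q_t(A)-P(A)/\beta\},\qquad \bar\varepsilon=\frac1T\sum_{t=1}^T\varepsilon_t,\qquad \Delta_d(L,n)=d(d-1)\left(\sqrt{\frac{2L}n}+\frac1n\right).$$

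**Theorem 1 (Retained contribution over $T$ adaptive edits).** *Under Assumption 1, put $\Delta=\Delta_d(\log(1/\beta),T)$. Every adapted edit sequence satisfies*

$$\mathbb E\,r(\delta_1,\dots,\delta_T)\ge\max\{-1,\ R-2db\,\mathbb E\bar\varepsilon-b\Delta\}.\tag{6}$$

*For each $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$r(\delta_1,\dots,\delta_T)\ge R-2db\,\bar\varepsilon-b\Delta-b\sqrt{2d^3\log(1/\eta)/T}.\tag{7}$$

*Proof sketch.* Clip each $Q_t$ to a law below $P/\beta$. In every group of $d$ edits, replace the edits by these laws one at a time. When the later arguments are frozen, the replacement errors form a martingale, apart from the clipping error. Restoring each later argument costs at most $\log(1/\beta)$ in relative entropy. Finally, the average clipped law is feasible in (4). The full proof is in Appendices B.2–B.3. □

At $T=d=b=1$ we have $\Delta=0$, and (6) is exactly (1). If every round installs one of $N$ fresh draws from $P$, a union bound gives $Q_t\le NP$. Theorem 1 then applies with $\beta=1/N$ and $\bar\varepsilon=0$ at every horizon. Drift in the proposal law must be absorbed by $\beta$ or $\bar\varepsilon$.

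### 4.4 CERTIFYING FROM FINITELY MANY PROBES

**Theorem 2 (Estimating the joint tail score).** *Under Assumption 1, let $\beta K\ge d$ be an integer and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$:*

$$R\ge\widehat R-3db\sqrt{\frac{2\log(2/\eta)}{\beta K}},\tag{8}$$

$$R\le\widehat R+\frac{b}{\beta\sqrt K}\left(5d^2\sqrt{\log(e/\beta)}+d\sqrt{2\log(1/\eta)}\right).\tag{9}$$

*Proof sketch.* Rejection sampling gives (8). For (9), reveal the minimizing subset one element at a time. Its conditional laws have small average relative entropy, so the comparison behind Theorem 1 applies. Their average may violate the cap. A minimax argument replaces it by a feasible law whose score is not much larger. The full proof is in Appendix B.4. □

Substituting (8) into (6) gives a certificate that holds simultaneously for all selection rules. Inequality (9) shows that it is nearly the best possible. Indeed, let $V$ be the infimum of $\mathbb E r$ over adaptive sequences with $\bar\varepsilon=0$. Independent sequences are among these, so $R-b\Delta\le V\le R$. For fixed $d$, $\beta$, and confidence level,

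$$|\widehat R-V|=O(T^{-1/2}+K^{-1/2}).$$

These statements use exact values of $f$. Appendix A.2 accounts for execution noise.

## 5 ANALYSIS

We ask whether the losses can be reduced (**RQ1**), whether the interaction assumption can be dropped (**RQ2**), and what the sampling bound gives for other problems (**RQ3**). Appendix B.5 proves the two propositions.

### 5.1 RQ1: CAN THE LOSSES BE REDUCED?

**Proposition 1 (Lower bounds).** *Fix $1\le d\le T$ and $\beta\in(0,1]$. There are instances satisfying Assumption 1 with $b=1$ and the following properties.*

*(a) If $d\ge2$ and $\beta\le1/2$, some sequence has $\bar\varepsilon=0$ and*
$$\mathbb E r\le R-\tfrac13\min\left\{1,\sqrt{\log(1/\beta)/T}\right\}.$$

*(b) For each $\varepsilon\in[0,1]$, some sequence has $\bar\varepsilon=\varepsilon$ and $\mathbb E r=R-2(1-(1-\varepsilon)^d)$.*

*(c) If $\beta K\ge1$, there are two probe laws such that every estimator of $R$ from $K$ probes errs by at least $(8\beta K)^{-1/2}$ with probability at least $1/4$ under one of them, even when $r$ is known.*

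> **Takeaway RQ1.** For fixed $d\ge2$ and $\beta\le1/2$, the worst adaptivity loss has order $\min\{1,\sqrt{\log(1/\beta)/T}\}$. The coefficient $2d$ is attained to first order in $\varepsilon$, and the rate $K^{-1/2}$ is optimal. We do not determine the best dependence on $d$, or on $\beta$ in (9).

### 5.2 RQ2: CAN THE INTERACTION ASSUMPTION BE DROPPED?

The first expression in (4) defines $R$ for any contribution function.

**Proposition 2 (Unrestricted interactions).** *For $\beta=1/2$ and each $T\ge2$, there are a probe law, a symmetric $r:\Omega^T\to[-1,1]$, and a sequence with $\bar\varepsilon=0$ such that $R\ge1-O(1/T)$ and $\mathbb E r\le-1+O(1/T)$.*

> **Takeaway RQ2.** Without some restriction on interactions, adaptive selection can reverse an almost perfect score.

### 5.3 RQ3: WHAT FOLLOWS FOR DENSE CONSTRAINT SATISFACTION?

Let $\Omega$ be a finite set of variables with values in $[q]$. Let $f:(\Omega\times[q])^d\to[-1,1]$ be a symmetric cost that vanishes when a variable repeats, and set

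$$\mathrm{OPT}=\min_{\sigma:\Omega\to[q]}|\Omega|^{-d}\sum_{x\in\Omega^d}f\big((x_1,\sigma(x_1)),\dots,(x_d,\sigma(x_d))\big).$$

Up to sign, Max-Cut is a case with $d=q=2$.

**Corollary 1 (Quadratic sample size).** *Let $\gamma,\eta\in(0,1)$. Sample $K$ variables uniformly with replacement, treating the draws as separate variables. For an absolute constant $C$, if*
$$K\ge C\gamma^{-2}\big(d^4q\log(eq)+d^2\log(1/\eta)\big),$$
*then the minimum average cost over $d$-subsets of the sample is within $\gamma$ of $\mathrm{OPT}$ with probability at least $1-\eta$.*

> **Takeaway RQ3.** For fixed arity and alphabet, estimating a dense optimum takes the same order of sampled variables as estimating a mean.

## 6 CONCLUSION

For symmetric contributions with bounded interaction order, the LRSI guarantee extends to arbitrarily long adaptive trajectories at an unchanged tail level. The number of probes needed to estimate the score does not depend on the horizon. Sparse strong interactions and proposal laws that move far from a common reference remain open. Our results concern sample size, and we make no claim that (5) can be minimized efficiently.

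## A TECHNICAL DETAILS

Write $\langle x\rangle$ for the point mass at $x$. A signed measure placed in one or more arguments of a function denotes integration over those arguments. For example, $f(Q^{\otimes d})=\mathbb E_{Q^{\otimes d}}f$.

### A.1 THE INTERACTION KERNEL

Möbius inversion and Assumption 1 give $r(\delta_1,\dots,\delta_T)=\sum_{|S|\le d}I(\delta_S)$. A set of size $j$ lies in $\binom{T-j}{d-j}$ sets of size $d$, and $\binom Tj\binom{T-j}{d-j}=\binom Td\binom dj$. Each interaction therefore has coefficient one in $U_T$, so $r=U_T$.

It follows that $f(Q^{\otimes d})=\mathbb E_{Q^{\otimes T}}r\in[-1,1]$ for every probability law $Q$. With $\mu_S=|S|^{-1}\sum_{i\in S}\langle x_i\rangle$, the polarization identity reads

$$f(x_1,\dots,x_d)=\frac1{d!}\sum_{\varnothing\ne S\subseteq[d]}(-1)^{d-|S|}|S|^d\,f(\mu_S^{\otimes d}).\tag{10}$$

To verify it, expand the right side. Inclusion–exclusion cancels every index tuple except the $d!$ permutations. This identity proves (3), and shows that $f$ is the only symmetric kernel with $r=U_T$.

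### A.2 EXECUTION NOISE

A paired execution with the candidate enabled and disabled returns a value in $[-1,1]$ with mean $r$. To estimate $f(x_1,\dots,x_d)$, choose $S$ with probability $|S|^d/(d!\,b_d)$ and install $T$ independent draws from $\mu_S$. Run one paired execution and multiply its result by $(-1)^{d-|S|}b_d$. By (10), this estimate is unbiased and bounded by $b_d$.

Average $\lceil2b_d^2\gamma^{-2}\log(2\binom Kd/\eta)\rceil$ independent repetitions for each group of $d$ probes. By Hoeffding's inequality, all entries are accurate to $\gamma$ with probability at least $1-\eta$. The score (5) then changes by at most $\gamma$. This procedure uses agents with $T$ installed edits, but its number of executions is independent of $T$.

## B PROOFS

### B.1 STANDARD TOOLS

We use the following facts (Boucheron et al., 2013).

- **Gibbs formula.** For bounded $H$, $\log\int e^Hd\pi=\max_\nu\{H(\nu)-\mathrm{KL}(\nu\|\pi)\}$.
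- **Hoeffding's lemma.** A centered variable $W$ supported in an interval of length $2w$ has $\mathbb Ee^{\lambda W}\le e^{\lambda^2w^2/2}$.
- **Bounded differences.** Suppose changing one of $n$ independent inputs changes a function by at most $2w$. Then each one-sided deviation from its mean exceeds $w\sqrt{2n\log(1/\eta)}$ with probability at most $\eta$.

The next two lemmas are forms of the entropy and contraction arguments credited in Section 2.

**Lemma 1 (Entropy bound).** *Let $M(y)$ be a bounded random function with $\mathbb Ee^{\lambda M(y)}\le e^{\lambda^2v/2}$ for all $y$ and $\lambda>0$. Fix a law $\pi$. For any random law $\nu$ and any event $G$ of probability $\alpha>0$,*

$$\mathbb E[M(\nu)\mid G]\le\sqrt{2v\big(\mathbb E[\mathrm{KL}(\nu\|\pi)\mid G]+\log(1/\alpha)\big)}.$$

*Proof.* The Gibbs formula gives $\lambda M(\nu)\le\mathrm{KL}(\nu\|\pi)+\log\int e^{\lambda M}d\pi$. By Jensen's inequality, the last term has conditional mean at most $\log(1/\alpha)+\lambda^2v/2$. Divide by $\lambda$ and optimize. □

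**Lemma 2 (Contraction with a penalty).** *Let $a(\theta)\in\mathbb R$ and $u_i(\theta)\in\mathbb R^q$ be bounded. Let $\psi$ be $1$-Lipschitz for the maximum norm. With independent uniform signs $\xi_i,\xi_{i\sigma}$,*

$$\mathbb E\sup_\theta\Big\{a+\sum_i\xi_i\psi(u_i)\Big\}\le\mathbb E\sup_\theta\Big\{a+\sum_{i,\sigma}\xi_{i\sigma}u_{i\sigma}\Big\}.$$

*Proof.* Replace one summand at a time, conditioning on the other signs and absorbing their terms into $a$. Let primes denote evaluation at $\theta'$, and let $\boldsymbol\xi$ be a vector of $q$ signs. Jensen's inequality gives $\|v\|_\infty\le\mathbb E|\boldsymbol\xi\cdot v|$. Hence

$$\mathbb E\sup_\theta\{a+\xi\psi(u)\}=\tfrac12\sup_{\theta,\theta'}\{a+a'+\psi(u)-\psi(u')\}\le\tfrac12\mathbb E\sup_{\theta,\theta'}\{a+a'+|\boldsymbol\xi\cdot(u-u')|\}.$$

Exchanging $\theta$ and $\theta'$ removes the absolute value. The right side then equals $\mathbb E\sup_\theta\{a+\boldsymbol\xi\cdot u\}$. □

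### B.2 DECOUPLING AN ADAPTIVE SEQUENCE

**Lemma 3 (Additive decoupling).** *Let $f$ be a symmetric kernel of order $d\le n$ with $|f|\le1$. Let $Z_1,\dots,Z_n$ be adapted, with conditional laws $Q_t$. For arbitrary random laws $Q'_1,\dots,Q'_n$, put*

$$\bar Q=\frac1n\sum_tQ'_t,\qquad\tau=\frac1n\sum_t\mathrm{TV}(Q_t,Q'_t).$$

*Let $G$ have probability $\alpha>0$. Suppose that, for a fixed law $\pi$, the numbers $\ell_t=\mathbb E[\mathrm{KL}(Q'_t\|\pi)\mid G]$ have average at most $L$. Then*

$$\mathbb E\big[f(\bar Q^{\otimes d})-U_n(Z)-2d\tau\ \big|\ G\big]\le\Delta_d(L,n)+\sqrt{2d^3\log(1/\alpha)/n}.$$

*Proof.* Write $\operatorname{Avg}$ for the average over $S=\{s_1<\dots<s_d\}\subseteq[n]$. Among $d$ independent uniform indices, a repetition has probability at most $d(d-1)/(2n)$. Thus

$$f(\bar Q^{\otimes d})\le\operatorname{Avg}f(Q'_{s_1},\dots,Q'_{s_d})+d(d-1)/n.\tag{11}$$

Telescoping gives

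$$f(Q'_{s_1},\dots,Q'_{s_d})-f(Z_S)=\sum_{j=1}^df\big(Z_{s_1},\dots,Z_{s_{j-1}},\ Q'_{s_j}-\langle Z_{s_j}\rangle,\ Q'_{s_{j+1}},\dots,Q'_{s_d}\big).$$

In the $j$th term, replace $Q'_{s_j}$ by $Q_{s_j}$, and call the result $D_j(S)$. The change is at most $2\,\mathrm{TV}(Q_{s_j},Q'_{s_j})$. After summing over $j$ and averaging over $S$, these changes total at most $2d\tau$.

*Freezing the later arguments.* Fix $j$ and $A=\{s_{j+1},\dots,s_d\}$. Put $u=s_{j+1}-1$ if $j<d$, and $u=n$ if $j=d$. Given $A$, the first $j$ indices form a uniform $j$-subset of $[u]$. The corresponding average of $D_j$ is $M_A(\nu_A)$, where $\nu_A=\bigotimes_{t\in A}Q'_t$ and

$$M_A(y)=\binom uj^{-1}\sum_{s=j}^u\ \sum_{\substack{A'\subseteq[s-1]\\|A'|=j-1}}f\big(Z_{A'},\ Q_s-\langle Z_s\rangle,\ y\big).$$

For deterministic $y$, the summands indexed by $s$ are martingale differences. The $s$th lies conditionally in an interval of length $2w_s$, where $w_s=\binom{s-1}{j-1}/\binom uj$. These weights sum to one and are at most $j/u$, so $\sum_sw_s^2\le j/u$. Iterating Hoeffding's lemma gives $\mathbb Ee^{\lambda M_A(y)}\le e^{\lambda^2j/(2u)}$. Lemma 1, with reference law $\pi^{\otimes(d-j)}$, now yields

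$$\mathbb E[M_A(\nu_A)\mid G]\le\sqrt{\frac{2j}u\Big(\sum_{t\in A}\ell_t+\log(1/\alpha)\Big)}.\tag{12}$$

*Averaging the indices.* We claim that $\operatorname{Avg}(j/u)=d/n$. This is immediate for $j=d$. For $j<d$, the ratio $j/u$ is the conditional probability, given $A$, that $s_{j+1}=s_j+1$. Merging these two adjacent positions shows that exactly $\binom{n-1}{d-1}$ sets have this property, which proves the claim.

Also, $\operatorname{Avg}\sum_{t\in A}\ell_t\le dL$, and this sum is empty for $j=d$. Applying Cauchy–Schwarz to (12) gives

$$\mathbb E[\operatorname{Avg}D_j\mid G]\le\mathbf 1_{\{j<d\}}\,d\sqrt{2L/n}+\sqrt{2d\log(1/\alpha)/n}.$$

Sum over $j$ and use (11). □

### B.3 PROOF OF THE TRAJECTORY GUARANTEE

*Proof of Theorem 1.* We clip as in Anonymous (2026, Lemma 3). Let $g_t$ be the density of the part of $Q_t$ that is absolutely continuous with respect to $P$. It can be chosen jointly measurable because $\Omega$ is standard Borel. The measure $Q_t^0=\min\{g_t,1/\beta\}P$ has mass $1-\varepsilon_t$. Define

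$$Q'_t=Q_t^0+\frac{\varepsilon_t}{1/\beta-1+\varepsilon_t}\,(P/\beta-Q_t^0),$$

with $Q'_t=Q_t$ when $\varepsilon_t=0$. This is a probability law below $P/\beta$, so $\mathrm{KL}(Q'_t\|P)\le\log(1/\beta)$. Both $Q_t$ and $Q'_t$ dominate $Q_t^0$, so $\mathrm{TV}(Q_t,Q'_t)\le\varepsilon_t$.

On every trajectory, $\bar Q\le P/\beta$, and hence $f(\bar Q^{\otimes d})\ge R$. Apply Lemma 3 to $f/b$. For each event $G$ of probability $\alpha>0$,

$$\mathbb E[R-r-2db\bar\varepsilon\mid G]\le b\Delta+b\sqrt{2d^3\log(1/\alpha)/T}.\tag{13}$$

Taking $G$ to be the whole space and using $r\ge-1$ proves (6). If (7) failed with probability at least $\eta$, its failure event would contradict (13). □

### B.4 SAMPLING AT THE SQUARE-ROOT RATE

One statement covers both Theorem 2 and Corollary 1. Let $f$ be a symmetric measurable kernel on $(\Omega\times[q])^d$ with $|f|\le1$. Let $\mathcal Q$ consist of the laws on $\Omega\times[q]$ whose first marginal is at most $P/\beta$. For independent $X_1,\dots,X_K\sim P$ and an integer $m=\beta K\ge d$, define

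$$R=\inf_{Q\in\mathcal Q}f(Q^{\otimes d}),\qquad\widehat R=\min_{|S|=m,\ \sigma\in[q]^S}U_m\big((X_i,\sigma_i)_{i\in S}\big).$$

**Theorem 3 (Sampling with labels).** *Put $L=\log(eq/\beta)$ and $s=\sqrt{Kq}/m$. Then*

$$\mathbb E\widehat R\ge R-5d^2s\sqrt L.\tag{14}$$

*For $\eta\in(0,1)$, each of the following has probability at least $1-\eta$:*

$$\widehat R\le R+3d\sqrt{2\log(2/\eta)/m},\qquad\widehat R\ge R-5d^2s\sqrt L-\frac dm\sqrt{2K\log(1/\eta)}.\tag{15}$$

*Proof of (14).*

**Step 1: Reduce to a finite space.** Fix $\zeta>0$. Average $f$ over products of cells of a sufficiently fine finite partition of $\Omega$. By martingale convergence, this gives a symmetric $f'$ with $|f'|\le1$ and

$$\sum_{\sigma\in[q]^d}\int|f-f'|\,dP^{\otimes d}\le\zeta.$$

The replacement changes $R$ by at most $\beta^{-d}\zeta$ and $\mathbb E\widehat R$ by at most $\binom Kd\zeta$. For $f'$, both quantities equal their counterparts on the set of cells. Indeed, feasible laws push forward to feasible laws, and lift back by spreading mass proportionally to $P$ within each cell. Since $\zeta$ is arbitrary, we may assume that $\Omega$ is finite and $P$ has full support.

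**Step 2: Treat the optimizer as an adaptive sequence.** Let $\pi=P\otimes\mathrm{Unif}[q]$. List the minimizing labeled subset as $Z_1,\dots,Z_m$ in index order, breaking ties by a fixed rule. A union bound over subsets gives

$$\Pr(Z=z)\le\binom Kmq^m\,\pi^{\otimes m}(z)\le e^{mL}\pi^{\otimes m}(z).$$

Let $Q_t$ be the law of $Z_t$ given only $Z_1,\dots,Z_{t-1}$, and put $\bar Q=m^{-1}\sum_tQ_t$. Convexity and the chain rule for relative entropy give

$$\mathbb E\,\mathrm{KL}(\bar Q\|\pi)\le\frac1m\sum_t\mathbb E\,\mathrm{KL}(Q_t\|\pi)\le L.\tag{16}$$

Lemma 3, with $Q'_t=Q_t$ and $\alpha=1$, implies

$$\mathbb Ef(\bar Q^{\otimes d})\le\mathbb E\widehat R+\Delta_d(L,m).\tag{17}$$

The law $\bar Q$ need not belong to $\mathcal Q$. We connect it to $\mathcal Q$ through the empirical measure $\mu=m^{-1}\sum_t\langle Z_t\rangle$.

**Step 3: Compare $\bar Q$ with $\mu$.** Fix $\lambda>0$. For a law $\nu$ on $d-1$ arguments, put $c(\nu)=\lambda^{-1}\mathrm{KL}(\nu\|\pi^{\otimes(d-1)})$. For a signed measure $\kappa$ on one argument, define

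$$\Lambda(\kappa)=\max_\nu\{f(\kappa,\nu)-c(\nu)\}=\frac1\lambda\log\int e^{\lambda f(\kappa,y)}\,\pi^{\otimes(d-1)}(dy).\tag{18}$$

For each $y$, the quantity $f(\mu-\bar Q,y)$ is an average of $m$ martingale differences with conditional ranges of length at most $2$. Hoeffding's lemma and Jensen's inequality give

$$\mathbb E\Lambda(\mu-\bar Q)\le\lambda/(2m)\le\lambda s^2/2.\tag{19}$$

**Step 4: Compare $\mu$ with a feasible law.** For each sample, let $Q^*$ minimize $\Lambda(Q-\mu)$ over the compact convex set $\mathcal Q$. The expression $f(Q-\mu,\nu)-c(\nu)$ is continuous, affine in $Q$, and concave in $\nu$. With $g_\nu=f(\cdot,\nu)$, the minimax theorem gives

$$\Lambda(Q^*-\mu)=\max_\nu\Big\{\min_{Q\in\mathcal Q}g_\nu(Q)-g_\nu(\mu)-c(\nu)\Big\}.$$

For $z\in[-1,1]$, put $\phi_{\nu,z}(x)=\max_\sigma(z-g_\nu(x,\sigma))_+$. The inner minimum is the lower-tail CVaR of $\min_\sigma g_\nu(\cdot,\sigma)$ under $P$. Its variational formula (Rockafellar & Uryasev, 2002) is

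$$\min_{Q\in\mathcal Q}g_\nu(Q)=\max_{z\in[-1,1]}\{z-\beta^{-1}\mathbb E_P\phi_{\nu,z}\}.$$

For every $z$, we also have $g_\nu(\mu)\ge z-m^{-1}\sum_{i=1}^K\phi_{\nu,z}(X_i)$, because $\mu$ uses each sample index at most once. Since $\beta^{-1}=K/m$,

$$\Lambda(Q^*-\mu)\le\max_{\nu,z}\Big\{\frac1m\sum_{i=1}^K\big(\phi_{\nu,z}(X_i)-\mathbb E_P\phi_{\nu,z}\big)-c(\nu)\Big\}.$$

Symmetrize with an independent copy of the sample, assigning half of $c(\nu)$ to each copy. Then apply Lemma 2 with $\psi(u)=\max_\sigma(u_\sigma)_+$. This gives

$$\begin{aligned}
\mathbb E\Lambda(Q^*-\mu)&\le\mathbb E\max_{\nu,z}\Big\{\frac2m\sum_i\xi_i\phi_{\nu,z}(X_i)-c(\nu)\Big\}\\
&\le\mathbb E\max_{\nu,z}\Big\{\frac2m\sum_{i,\sigma}\xi_{i\sigma}\big(z-g_\nu(X_i,\sigma)\big)-c(\nu)\Big\}\\
&=\frac2m\mathbb E\Big|\sum_{i,\sigma}\xi_{i\sigma}\Big|+\mathbb E\Lambda\Big(-\frac2m\sum_{i,\sigma}\xi_{i\sigma}\langle(X_i,\sigma)\rangle\Big)\\
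&\le2s+2\lambda s^2.
\end{aligned}\tag{20}$$

The last line uses Cauchy–Schwarz for the first term. For the second, it uses (18), Jensen's inequality, and Hoeffding's lemma for the $Kq$ signs.

**Step 5: Combine the comparisons.** Put $\nu_j=(Q^*)^{\otimes j}\otimes\bar Q^{\otimes(d-1-j)}$. By telescoping, symmetry, and (18),

$$\begin{aligned}
f((Q^*)^{\otimes d})-f(\bar Q^{\otimes d})&=\sum_{j=0}^{d-1}f(Q^*-\bar Q,\nu_j)\\
&\le\sum_{j=0}^{d-1}\big[\Lambda(Q^*-\mu)+\Lambda(\mu-\bar Q)+2c(\nu_j)\big].
\end{aligned}$$

Feasibility gives $f((Q^*)^{\otimes d})\ge R$ and $\mathrm{KL}(Q^*\|\pi)\le\log(q/\beta)\le L$. Together with (16), the latter implies $\mathbb Ec(\nu_j)\le(d-1)L/\lambda$. Equations (17), (19), and (20) therefore give

$$R-\mathbb E\widehat R\le\Delta_d(L,m)+d\Big(2s+\tfrac52\lambda s^2+\frac{2(d-1)L}\lambda\Big).$$

Take the infimum over $\lambda>0$. Using $L\ge1$, $m^{-1}\le m^{-1/2}\le s$, and $2\sqrt{d-1}\le d$, we obtain

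$$R-\mathbb E\widehat R\le s\sqrt L\,\Big[(1+\sqrt2)d(d-1)+2d+2d\sqrt{5(d-1)}\Big]\le5d^2s\sqrt L.\qquad\square$$

*Proof of (15).* Changing one probe changes $\widehat R$ by at most $2d/m$. Bounded differences and (14) give the second inequality.

For the first, fix $Q\in\mathcal Q$, and let $g\le1/\beta$ be the $P$-density of its first marginal. Extend the probes to an infinite independent sequence. Keep $X_i$ with probability $\beta g(X_i)$, and label it according to $Q(\cdot\mid X_i)$. The kept labeled points $Y_1,Y_2,\dots$ are independent with law $Q$. The number $N$ kept among the first $K$ probes is binomial with mean $m$.

Take the first $\min\{N,m\}$ kept points and fill any remaining positions with other probes. This shows that

$$\widehat R\le U_m(Y_1,\dots,Y_m)+2d(m-N)_+/m.$$

Put $a=\sqrt{2\log(2/\eta)/m}$. The Chernoff bound gives $\Pr(N<m(1-a))\le e^{-ma^2/2}=\eta/2$. Bounded differences gives $\Pr(U_m(Y)>f(Q^{\otimes d})+da)\le\eta/2$. Hence $\widehat R\le f(Q^{\otimes d})+3da$ with probability at least $1-\eta$. Let $f(Q^{\otimes d})$ decrease to $R$. □

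*Proof of Theorem 2.* Apply Theorem 3 to $f/b$ with $q=1$. □

*Proof of Corollary 1.* Apply Theorem 3 with uniform $P$, $\beta=1$, and $\eta/2$ in place of $\eta$. A law in $\mathcal Q$ specifies a label distribution for each variable. Because $f$ vanishes on repeated variables, the objective is affine in each of these distributions separately. Its minimum is therefore attained at an assignment, so $R=\mathrm{OPT}$. □

### B.5 LOWER BOUNDS

*Proof of Proposition 1(a).* Let $P$ be uniform on $\mathbb F_2^n$, put $\chi(x,y)=(-1)^{x\cdot y}$, and define

$$r(\delta_1,\dots,\delta_t)=\binom T2^{-1}\sum_{i<j\le t}\chi(\delta_i,\delta_j).\tag{21}$$

For every $d\ge2$, the kernel is the average of $\chi$ over pairs, so $b=1$ is valid. The matrix $\chi$ has orthogonal rows and operator norm $2^{n/2}$. Each $Q\le P/\beta$ has $\|Q\|_2^2\le2^{-n}/\beta$. Hence $|R|\le2^{-n/2}/\beta$.

Put $J=\lfloor\log_2(1/\beta)\rfloor\ge1$, and draw $\delta_1\sim P$. Suppose $k$ edits have been chosen. If they are linearly dependent, draw the next from $P$. Otherwise, split $[k]$ into $j=\min\{k,J\}$ blocks, each of size at least $k/(2j)$. Let $W_i(x)$ be the sum of $\chi(\delta_t,x)$ over block $i$. Under $P$, these $k$ signs are independent and uniform. Draw the next edit with $P$-density

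$$\prod_{i=1}^j\big(1-\operatorname{sgn}W_i(x)\big)\le2^j\le1/\beta,$$

where $\operatorname{sgn}0=0$. This density integrates to one, and under it $W_i$ has mean $-\mathbb E_P|W_i|$.

A sum $W$ of $v$ independent signs has $\mathbb EW^2=v$ and $\mathbb EW^4\le3v^2$. Hölder's inequality gives $\mathbb E|W|\ge\sqrt{v/3}$. The $k$ new pair terms therefore have total conditional mean at most

$$-\sqrt{jk/6}\le-\frac k{\sqrt6}\min\{1,\sqrt{J/T}\}.$$

Linear dependence occurs with probability at most $\sum_{k<T}2^{k-n}/\beta$, which vanishes as $n\to\infty$. Summing over $k$ gives

$$R-\mathbb Er\ge6^{-1/2}\min\{1,\sqrt{J/T}\}-o(1).$$

Finally, $J\ge\log(1/\beta)/(2\log2)$ and $(12\log2)^{-1/2}>1/3$. A sufficiently large $n$ proves the claim. □

*Proof of Proposition 1(b).* Let $\Omega=\{0,\star\}$ and $P=\langle0\rangle$. Set $f=1$ when all its arguments are $0$, and $f=-1$ otherwise. Define $r$ by padding a tuple to length $T$ with zeros and applying $U_T$. Each summand depends on only $d$ positions, so Assumption 1 holds, and (10) identifies the kernel as $f$.

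Here $R=1$. Independent edits equal to $\star$ with probability $\varepsilon$ have $\varepsilon_t=\varepsilon$ and $\mathbb Er=2(1-\varepsilon)^d-1$. □

*Proof of Proposition 1(c).* Let $\Omega=\{-1,1\}$, $r=T^{-1}\sum_i\delta_i$, and $a=(2\beta K)^{-1/2}$. Compare $P_0(-1)=\beta/2$ with $P_1(-1)=\beta(1+a)/2$. Their scores are $0$ and $-a$, while $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le\beta a^2$.

By Pinsker's inequality, the two laws of $K$ probes have total variation at most $1/2$. Every test between them therefore errs with probability at least $1/4$ under one law. An estimate with error below $a/2$ identifies the law, which proves the claim. □

*Proof of Proposition 2.* Use the construction in Proposition 1(a) with $\beta=1/2$, and call the statistic in (21), at length $T$, $H$. Suppose first that the edits are independent with a common law $Q\le2P$. Two distinct pair terms have expected product $\chi(Q,Q)^2$ if they are disjoint, and $\sum_xQ(x)\chi(x,Q)^2$ if they overlap. Both are at most $4\cdot2^{-n}$ by the operator norm bound. Thus, uniformly in $Q$,

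$$\mathbb EH^2\le\binom T2^{-1}+4\cdot2^{-n}.$$

Under the adaptive sequence, as $n\to\infty$, the law of $H$ converges in total variation to that of $-\binom T2^{-1}\sum_{k=1}^{T-1}|S_k|$. Here the $S_k$ are independent, and $S_k$ is a sum of $k$ uniform signs. This limit has mean at most $-(6T)^{-1/2}$ and variance at most $\binom T2^{-1}$.

Now set $r=-1$ when $H\le-\frac12(6T)^{-1/2}$, and $r=1$ otherwise. By Chebyshev's inequality, $\Pr(r=-1)\le48/(T-1)+o(1)$ under every $Q^{\otimes T}$ with $Q\le2P$. The same bound holds for $\Pr(r=1)$ under the adaptive sequence. Take $n$ sufficiently large. □
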